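# State space truncation and optimal scheduling of queueing networks in heavy traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal policies for a queueing network are computed on a finite truncation of the state space. We find the order of the truncation level that is needed as the load $\rho$ approaches one. The networks are Markovian re-entrant lines with unit holding costs and any number of bottlenecks, and lost customers carry no charge. If each buffer is limited to $N$ customers, the relative error in the optimal cost vanishes if and only if $N(1-\rho)\to\infty$.

A limit on the total population behaves differently. When the exit station is not a bottleneck and idling is allowed, the error vanishes if and only if $N(1-\rho)^{3/2}\to\infty$. For $N$ below a small multiple of $(1-\rho)^{-3/2}$ the computed cost is of order $N^{2/3}$, while the computed policy, used in the original network, has cost at least of order $N$.

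## 1. Introduction

The subject of this paper is the error made when the scheduling problem for a queueing network is replaced by a finite Markov Decision Process (MDP). Let $\eta_*$ be the minimal steady state mean population, and let $\eta_N$ be the minimal cost after the state space is truncated at level $N$. For a fixed model there are general conditions under which
$$\lim_{N\to\infty}\eta_N=\eta_*, \tag{1.1}$$
the standard reference being [**Sen99**]. Discounted problems are treated in [**Cav86**], and with rates of convergence in [**PH12**]. These results do not say how $N$ must grow with the load. Heavy traffic theory does follow the load, but it concerns either infinite buffers [**BG12**] or finite buffers in which rejections are penalized [**AS14**].

The question is suggested by the experiments in Section 6 of Meyn's paper [**Mey97**]. There a three-buffer line with load $0.9$ is solved on the box $x_i<45$. Meyn observes that the optimal controller of a loss model provokes overflows in order to lower its cost, and he displays the policy only on the smaller box $x_i<25$. How far can such a controller distort the answer, and does the shape of the truncation matter?

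We compare two truncations. In the *box*, a customer who finds $N$ others in a buffer is lost. Under the *cap*, no customer is lost inside the network, but arrivals are refused when the total population is $N$. Write $\varepsilon=1-\rho\le\frac12$. Since $\eta_*$ is of order $1/\varepsilon$, one expects $N\gg1/\varepsilon$ to be enough in both cases. We prove the following for every Markovian re-entrant line with unit holding costs, with idling allowed.

- **i:** For the box, $\eta_N/\eta_*\to1$ if and only if $\varepsilon N\to\infty$. The same is true of the cap if the exit station is a bottleneck.
- **ii:** If the exit station is not a bottleneck, then under the cap $\eta_N$ is of order $\min(1/\varepsilon,N^{2/3})$, and $\eta_N/\eta_*\to1$ if and only if $\varepsilon^{3/2}N\to\infty$. The relative error lies between two exponentials in $\varepsilon^{3/2}N$.
- **iii:** In the setting of (ii), let $N\le c_0\varepsilon^{-3/2}$, where $c_0$ is a small constant. Any policy for the original network that follows the computed policy while the population is below $\delta N$ has cost at least of order $\delta^2N$.
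- **iv:** Forbidding idleness leaves (i) unchanged, and there is a line for which it also leaves (ii) unchanged.

Thus in the setting of (ii) there is a range $\varepsilon^{-1}\ll N\ll\varepsilon^{-3/2}$ in which the computed cost is a vanishing fraction of $\eta_*$ and the computed policy is arbitrarily far from optimal. Discarding a boundary layer does not help. Yet the box of side $N/K$, where $K$ is the number of buffers, lies inside the capped state space and gives the correct cost to first order.

The mechanism can be seen in the example of [**Mey97**]. Customers visit machine one, then the bottleneck machine two, and then machine one again. Suppose that the controller stops serving the last buffer. Nearly finished customers accumulate there until the cap is reached. Arrivals are then refused, and the bottleneck clears its backlog. The whole maneuver, including the release of the stock, costs of order $N^2$. If it is repeated every $T$ steps, the backlog regrows to at most order $\sqrt T$, and the average cost is at most of order
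$$\sqrt T+N^2/T .$$
The choice $T=N^{4/3}$ gives $N^{2/3}$. This balance is the cube root law of Brownian impulse control [**MO66, HST83**], with the fixed charge supplied by the truncation. To our knowledge it has not been noticed in this setting.

The model and three elementary lemmas are given in Section 2. Section 3 bounds the relative value function, uniformly in the load. Results (i) and (ii) are proved in Section 4, result (iii) in Section 5, and result (iv) in Section 6. The last section lists open questions.

## 2. The Network Model and its Truncations

We use the re-entrant line of [**Mey97**]. Customers pass through buffers $1,\dots,K$ in order, and buffer $i$ is served at station $s(i)$. The state process $\Phi$ evolves on $\mathsf X=\mathbb Z_+^K$, with one step cost $|x|=\sum_ix_i$. An action $a\in\mathcal A(x)\subset\{0,1\}^K$ selects at most one buffer at each station, and no empty buffer. Idling is allowed except in Section 6.

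At most one event occurs in each step. It is an arrival with probability $\lambda$, and a potential service completion at buffer $i$ with probability $\mu_i$. Let $e^i$ be the basis vectors, with $e^{K+1}=0$. The drift of a function $f$ is
$$\mathcal D_af(x)=\lambda[f(x+e^1)-f(x)]+\sum_{i=1}^K\mu_ia_i[f(x-e^i+e^{i+1})-f(x)]. \tag{2.1}$$
Policies may be randomized, and may depend on all past events.

Define
$$\nu_i=\Big(\sum_{j:s(j)=s(i)}\mu_j^{-1}\Big)^{-1},\qquad \lambda_c=\min_i\nu_i,\qquad \rho_{s(i)}=\lambda/\nu_i .$$
We scale time so that $\lambda_c+\sum_i\mu_i\le1$, and we take
$$\lambda=(1-\varepsilon)\lambda_c,\qquad 0<\varepsilon\le\tfrac12 .$$
Constants $c,C,c_1,\dots$ are positive and depend only on the service rates and on the map $s$. In particular they do not depend on $\varepsilon$, $N$ or the state. The values of $c$ and $C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

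Station $s(i)$ is a *bottleneck* if $\nu_i=\lambda_c$. Let $\kappa$ be the last buffer that is served at a bottleneck. Buffers $1,\dots,\kappa$ form the *head* of the line, and the others form the *tail*. The tail is present exactly when the exit station is not a bottleneck. We write $\Pi x$ for the state $x$ with its tail emptied, and $Z(x)=|x|-|\Pi x|$.

The workload of station $\sigma$, and its drift, are
$$W_\sigma(x)=\sum_ix_i\sum_{j\ge i,\ s(j)=\sigma}\mu_j^{-1},\qquad \mathcal D_aW_\sigma=\rho_\sigma-\sum_{i:s(i)=\sigma}a_i\ge-(1-\rho_\sigma). \tag{2.2}$$
Put $W=\lambda_cW_{s(\kappa)}$. This function changes by at most one in a step, it increases by exactly one at an arrival, and
$$W(x)\le|\Pi x|\le CW(x),\qquad \mathcal D_aW\ge-\varepsilon. \tag{2.3}$$

By [**Mey97**, Lemmas 4.1 and 4.2, Theorem 4.3], there is a function $h\ge0$ of at most quadratic growth, vanishing at the empty state, such that
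$$\eta_*=\min_{a\in\mathcal A(x)}\big[|x|+\mathcal D_ah(x)\big],\qquad h(x+e^i)\ge h(x+e^{i+1}),\quad1\le i\le K. \tag{2.4}$$
Here $\eta_*$ is the optimal average cost, and a stationary policy that attains the minimum is optimal. The inequalities imply that $h$ is nondecreasing in each coordinate.

For an integer $N\ge1$ the two truncated models are as follows.

- **Box:** The states are $\{x:\max_ix_i\le N\}$. A customer who enters a full buffer is lost.
- **Cap:** The states are $\{x:|x|\le N\}$. An arrival is lost if $|x|=N$.

In either model we write $\Phi^N$ for the state, $\mathcal D^N_a$ for the drift, and $\eta_N$ for the optimal cost. Both are finite communicating MDPs. Hence [**Put94**, Chapters 8 and 9] there is a solution $h_N$ to
$$\eta_N=\min_{a\in\mathcal A(x)}\big[|x|+\mathcal D^N_ah_N(x)\big]. \tag{2.5}$$
For any policy and any stopping time $\tau$ with finite mean it follows that
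$$h_N(x)\le\mathsf E_x\Big[\sum_{n<\tau}(|\Phi^N(n)|-\eta_N)+h_N(\Phi^N(\tau))\Big], \tag{2.6}$$
with equality if the actions attain the minimum in (2.5).

Lower bounds on $\eta_N$ will come from test functions. Call $f:\mathsf X\to\mathbb R$ *insensitive to losses* if

- for the box, $f(y+e^i)=f(y)$ whenever $y_i=N$;
- for the cap, $f(y+e^1)=f(y)$ whenever $|y|=N$.

For such a function $\mathcal D_a^Nf=\mathcal D_af$. Averaging along a trajectory then gives
$$\eta_N\ge\inf_{x,a}\big[|x|+\mathcal D_af(x)\big]. \tag{2.7}$$
We also have $\eta_*\ge\lambda$ and $\eta_N\ge\lambda$, since the network is nonempty after an arrival event.

LEMMA 2.1. *Let the untruncated network start from a state of the truncated model, under any policy. The truncated model, started from the same state, has a non-idling policy for which $|\Phi^N(n)|\le|\Phi(n)|$ for all $n$.*

PROOF. Drive the two processes by the same events. Each station of $\Phi^N$ serves the buffer chosen for $\Phi$ if it can, and otherwise serves any nonempty buffer. We check that the inequalities $\sum_{j\le i}\Phi^N_j\le\sum_{j\le i}\Phi_j$, $1\le i\le K$, are preserved.

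A left side increases only at an arrival, and then every right side increases. The $i$th right side decreases only at a completion at buffer $i$. If $\Phi^N_i>0$, the left side decreases with it. If $\Phi_i^N=0$, the $i$th inequality was strict before the step. □

Under the *sharing policy*, station $s(i)$ selects buffer $i$ with probability $\nu_i/\mu_i$, independently at each step, and idles if that buffer is empty. The untruncated network is then a tandem Jackson network with service rates $\nu_i$. Its product form distribution shows that $\eta_*\le C/\varepsilon$.

LEMMA 2.2. *Under the sharing policy, with $\Phi(0)=x$,*
$$|\Phi(n)|\le|\Pi x|+(Z(x)-c_1n)^++C\,\Xi(n),$$
*where $\mathsf E[\Xi(\tau)]\le C(1+\sqrt{\mathsf E[\tau]})$ for every stopping time $\tau$.*

PROOF. Let $S_0$ count arrivals, and let $S_i$ count the potential completions at buffer $i$ that occur while it is selected. With $\nu_0=\lambda$, put
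$$\Xi(n)=1+\max_i\max_{m\le n}|S_i(m)-\nu_im| .$$
The bound on $\Xi$ follows from Doob's inequality and Wald's identity.

The cumulative outputs of the buffers are given by $B_0=S_0$ and
$$B_i(n)=S_i(n)-\max_{m\le n}\big(S_i(m)-B_{i-1}(m)-x_i\big)^+ .$$
Replacing $S_i(t)$ by $\nu_it$ gives the fluid model. By induction on $i$, the fluid and stochastic outputs differ by at most $C\,\Xi(n)$.

In the fluid model every buffer has output rate at least $\lambda$, so the content of the head does not increase. The tail is fed at rate at most $\nu_\kappa=\lambda_c$. While it is nonempty, its output rate is at least $\min_{i>\kappa}\nu_i>\lambda_c$. This gives the stated bound. □

The next lemma shows that no policy can hold the workload far below $1/\varepsilon$.

LEMMA 2.3. *For each $\omega\in(0,1)$ there are $L\ge2$, $c_\omega>0$, and a nondecreasing function $\varphi\ge0$ that is constant on $[L,\infty)$, such that for all states and actions*
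$$b^2\,\mathcal D_a\varphi(W/b)\ge\mathbb 1\{W\le b\}-\omega,\qquad1\le b\le c_\omega/\varepsilon .$$

PROOF. Let $A=4/\lambda_c$ and $L=2+2A/\omega$. Take $\varphi(0)=\varphi'(0)=0$, with $\varphi''=A$ on $(0,2)$, $\varphi''=-\omega$ on $(2,L)$, and $\varphi''=0$ beyond $L$. Then $0\le\varphi'\le2A$.

Apply Taylor's formula. By (2.3) the first order term is at least $-2A\varepsilon b$, which is at least $-\omega/2$ if $c_\omega=\omega/(4A)$. The second order term is always at least $-\omega/2$. If $W\le b$, it is at least $\lambda A/2\ge1$, because of the arrivals. □

Since $\varphi$ is bounded, the case $\omega=\frac12$ shows that under every policy
$$\liminf_{n\to\infty}\frac1n\sum_{m<n}\mathsf P\{W(\Phi(m))>b\}\ge\tfrac12,\qquad1\le b\le c_{1/2}/\varepsilon. \tag{2.8}$$
Together with $\lambda\le\eta_*\le C/\varepsilon$, this gives $\eta_*\asymp1/\varepsilon$.

## 3. The Relative Value Function in Heavy Traffic

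It is shown in [**Mey97**] that $h$ is bounded by a quadratic, with a constant that depends on the load in an unspecified way. We require the dependence on the load, for $h$ and also for its increments. Set
$$U(x)=\sqrt{1+\varepsilon^3h(x)},\qquad \Delta_i(x)=h(x+e^i)-h(x),\qquad\Delta_{K+1}=0 .$$

THEOREM 3.1. *The following bounds hold for all $x\in\mathsf X$ and $0<\varepsilon\le\frac12$.*

**i:** $U(x)\asymp1+\varepsilon|\Pi x|+\varepsilon^{3/2}|x|$.

**ii:** *For every buffer $i$,* $\ 0\le U(x+e^i)-U(x)\le C\varepsilon$.

**iii:** *For every tail buffer $i$,* $\ 0\le\Delta_i(x)\le C(1+|x|)$.

The two scales in (i) are the two truncation levels of the introduction. The function $U$ becomes large when the head holds many more than $\varepsilon^{-1}$ customers, or when the tail holds many more than $\varepsilon^{-3/2}$.

PROOF. Let $\Phi$ follow a stationary policy that attains the minimum in (2.4), with $\Phi(0)=x$.

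We begin with a lower bound on $h$. Let $\tau$ be the first time that $|\Phi|\le2\eta_*$. From (2.4) and $h\ge0$,
$$h(x)\ge\tfrac12\sum_{n\ge0}\mathsf E\big[|\Phi(n)|\,\mathbb 1\{\tau>n\}\big].$$
From (2.2), for each station $\sigma$,
$$W_\sigma(x)-(1-\rho_\sigma)n\le\mathsf E[W_\sigma(\Phi(n\wedge\tau))]\le C/\varepsilon+C\,\mathsf E\big[|\Phi(n)|\,\mathbb 1\{\tau>n\}\big].$$
Summing over $n$ gives
$$h(x)\ge c\,\big((W_\sigma(x)-C/\varepsilon)^+\big)^2/(1-\rho_\sigma).$$
Since $1-\rho_\sigma\ge\varepsilon$ and $U\ge1$, we obtain
$$W_\sigma(x)\le C(1-\rho_\sigma)^{1/2}\varepsilon^{-3/2}\,U(x). \tag{3.1}$$
For $\sigma=s(\kappa)$ this says that $\varepsilon|\Pi x|\le CU$. Summed over all stations, it gives $\varepsilon^{3/2}|x|\le CU$. This proves the lower bound in (i).

To bound $\Delta_i$ we use a sample path comparison, as in [**Mey97**, Lemma 4.1]. Add one customer to buffer $i$, and serve it only when station $\sigma=s(i)$ would otherwise idle. Now let $\tau$ be the time at which this service is completed.

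Before time $\tau$ the station is always busy. Hence the nonnegative process $W_\sigma(\Phi(n))+\mu_i^{-1}\mathbb 1\{n<\tau\}$ has drift $-(1-\rho_\sigma)$ up to that time. Its increments are bounded, so $\tau$ has a geometric tail by Azuma's inequality, and
$$\mathsf E[\tau]\le\frac{W_\sigma(x)+\mu_i^{-1}}{1-\rho_\sigma}. \tag{3.2}$$
Sum (2.4) up to time $\tau$, as an equality for $\Phi$ and as an inequality for the enlarged network. This is legitimate because $h$ has quadratic growth. Subtracting gives
$$\Delta_i(x)\le\mathsf E[\tau]+\mathsf E[\Delta_{i+1}(\Phi(\tau))]. \tag{3.3}$$

If $i>\kappa$, then $1-\rho_\sigma\ge c$, and so $\mathsf E[\tau]\le C(1+|x|)$. Since $|\Phi(\tau)|\le|x|+\tau$, part (iii) follows from (3.3) by downward induction on $i$.

For an arbitrary buffer, (3.1) and (3.2) give $\mathsf E[\tau]\le C\varepsilon^{-2}U(x)$. Equation (2.4) then shows that
$$\mathsf E[U(\Phi(\tau))^2]\le U(x)^2+\varepsilon^3\eta_*\mathsf E[\tau]\le CU(x)^2 .$$
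By Jensen's inequality and downward induction in (3.3), $\Delta_i\le C\varepsilon^{-2}U$. This proves (ii), because $U(x+e^i)-U(x)\le\varepsilon^3\Delta_i(x)/(2U(x))$.

Finally, (ii) gives $U(\Pi x)\le1+C\varepsilon|\Pi x|$, and (iii) gives
$$0\le h(x)-h(\Pi x)\le CZ(x)(1+|x|). \tag{3.4}$$
These two bounds imply the upper bound in (i). □

The function $h$ is not insensitive to losses. The following lemma allows us to flatten it at a small price.

LEMMA 3.2. *There are constants $\alpha\le1$ and $c_2$ with the following property. Let $g:[1,\infty)\to(0,1]$ be Lipschitz, with $0\le g'\le\alpha g$, and define*
$$f_g(x)=\varepsilon^{-3}\int_1^{U(x)}2v\,(1-g(v))\,dv .$$
*Then for all $x\in\mathsf X$ and $a\in\mathcal A(x)$,*
$$|x|+\mathcal D_af_g(x)\ge\eta_*+\varepsilon^{-1}\big(c_2\,g(U(x))\,U(x)-Cg(1)\big).$$

PROOF. We have $f_g=F(h)$, where
$$F'(h)=1-g(U),\qquad|F''(h)|\le\alpha\varepsilon^3g(U)/(2U).$$
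By Theorem 3.1 (ii), one step changes $U$ by at most $C\varepsilon$ and $h$ by at most $C\varepsilon^{-2}U$. Over this range $g(U)/U$ changes by a bounded factor. Taylor's formula and (2.4) therefore give
$$|x|+\mathcal D_af_g-\eta_*\ge g(U)\big(|x|-\eta_*-C\alpha U/\varepsilon\big).$$
By Theorem 3.1 (i), $|x|-\eta_*\ge(3c_2U-C)/\varepsilon$ for a suitable $c_2$. For small $\alpha$, the right side of the display is thus at least $g(U)(2c_2U-C)/\varepsilon$. The quantity $g(U)(c_2U-C)$ is negative only if $U\le C/c_2$, and in that range $g(U)\le Cg(1)$. □

## 4. Accuracy of the Truncated Cost

Define the critical truncation level by
$$N_*=\begin{cases}\varepsilon^{-3/2}&\text{for the cap, if }\kappa<K;\\ \varepsilon^{-1}&\text{for the cap if }\kappa=K\text{, and for the box.}\end{cases}$$

THEOREM 4.1. *With idling allowed, the following hold for all $N\ge1$ and $0<\varepsilon\le\frac12$.*

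**i:** *For the cap with $\kappa<K$, $\ \eta_N\asymp\min(\varepsilon^{-1},N^{2/3})$. In the other cases, $\eta_N\asymp\min(\varepsilon^{-1},N)$.*

**ii:** *In all cases, $\ 1-\eta_N/\eta_*\ge c\,e^{-CN/N_*}$.*

**iii:** *For the cap, and for the box with $\kappa=K$, $\ 1-\eta_N/\eta_*\le Ce^{-cN/N_*}$.*

**iv:** *For the box with $\kappa<K$, $\ 1-\eta_N/\eta_*\le C(N/N_*)^{-c}$.*

*Hence, along any sequence of pairs $(\varepsilon,N)$, we have $\eta_N/\eta_*\to1$ if and only if $N/N_*\to\infty$.*

The upper bounds on $\eta_N$ use a set $Y$ of restart states. For the cap with $\kappa<K$ let $Y=\{x:\Pi x=0,\ |x|\le N\}$. In the other cases let $Y$ be the whole truncated state space. Theorem 3.1 (i) gives
$$U(x)\le C(1+N/N_*),\qquad x\in Y. \tag{4.1}$$
We need the following property.

**(R)** *From every state, some policy reaches $Y$ in mean time at most $CN$.*

There is something to prove only for the cap with $\kappa<K$. In that case use the following *hoarding policy*, which never serves buffer $K$. Until the population reaches $N$, serve the other buffers as the sharing policy does. This takes mean time at most $N/\lambda$. From then on all arrivals are lost. Serve any nonempty buffer $i<K$ until the state is $Ne^K$. At most $KN$ completions are required, so (R) holds.

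PROOF OF THEOREM 4.1. Let $x^\circ$ minimize $h_N$ over $Y$. If a policy started at $x^\circ$ is in $Y$ at a stopping time $\tau$ with finite mean, then (2.6) gives
$$\eta_N\,\mathsf E[\tau]\le\mathsf E\Big[\sum_{n<\tau}|\Phi^N(n)|\Big]. \tag{4.2}$$

*Proof of (ii).* Run the untruncated network optimally from $x^\circ$, and let $\Phi^N$ follow it as in Lemma 2.1. Stop at the first time $\tau_1$ that
$$U(\Phi)\ge u:=M(1+N/N_*),$$
where $M$ is a large constant. Then use (R) to return $\Phi^N$ to $Y$, at time $\tau$.

We first bound the length of this cycle. With $A=8/\lambda_c$, (2.3) gives
$$\mathcal D_ae^{A\varepsilon W}\ge e^{A\varepsilon W}\big(-A\varepsilon^2+\tfrac12\lambda A^2\varepsilon^2\big)\ge\varepsilon^2 .$$
Up to time $\tau_1$ we have $\varepsilon W\le Cu$, by Theorem 3.1 (i). Hence $\mathsf E[\tau_1]\le\varepsilon^{-2}e^{Cu}$. Since $N\le\varepsilon^{-2}u$, it follows that $\mathsf E[\tau]\le C\varepsilon^{-2}e^{Cu}$.

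The return to $Y$ is needed only when $N_*=\varepsilon^{-3/2}$. Its mean cost is then at most $CN^2=C\varepsilon^{-3}(N/N_*)^2$. Using (2.4) and (4.1),
$$\mathsf E\Big[\sum_{n<\tau}(|\Phi^N(n)|-\eta_*)\Big]\le\varepsilon^{-3}\big(U(x^\circ)^2-u^2+C(N/N_*)^2\big)\le-\varepsilon^{-3},$$
provided $M$ is large enough. Comparison with (4.2) gives $(\eta_*-\eta_N)\mathsf E[\tau]\ge\varepsilon^{-3}$. Since $\eta_*\le C/\varepsilon$, this proves (ii).

*Proof of (i).* We now know that $\eta_N\le\min(\eta_*,KN)$. For the cap with $\kappa<K$, start from $x^\circ$ and follow the sharing policy, through Lemma 2.1, for $T=\lceil N^{4/3}\rceil$ steps. Then apply (R). By Lemma 2.2 the mean cost of this cycle is at most $C(N^2+T^{3/2})\le CN^2$. So (4.2) gives $\eta_N\le CN^{2/3}$.

For the lower bounds take $\varphi$ from Lemma 2.3, with $\omega=\frac12$. Let $b$ be a small constant multiple of the minimum that appears in (i). We may assume $b\ge1$, since $\eta_N\ge\lambda$. The function $f=b^3\varphi(W/b)$ satisfies
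$$|x|+\mathcal D_af\ge W+b\big(\mathbb 1\{W\le b\}-\tfrac12\big)\ge b/2. \tag{4.3}$$
For the box, and for the cap with $\kappa=K$, a loss affects $W$ only when $W\ge cN\ge Lb$. Hence $f$ is insensitive to losses, and (2.7) gives $\eta_N\ge b/2$.

For the cap with $\kappa<K$, multiply $f$ by $\min(1,(2-2|x|/N)^+)$. The product is insensitive to losses, and (4.3) is unaffected when $|x|\le N/2-1$. At all other states the left side of (4.3) is at least
$$N/2-1-b/2-Cb^3/N .$$
This exceeds $b/2$ because $1\le b\le cN^{2/3}$ with $c$ small. Again $\eta_N\ge b/2$.

*Proof of (iii).* Let $u$ be the minimum of $U$ over $\{|x|\ge N\}$. In the cases covered by (iii), Theorem 3.1 (i) gives $u\ge cN/N_*$. Take $g(v)=\min(1,e^{\alpha(v-u)})$. Then $f_g$ is constant on $\{|x|\ge N\}$, so it is insensitive to losses. Lemma 3.2 and (2.7) give $\eta_N\ge\eta_*-C\varepsilon^{-1}e^{-\alpha u}$, and (iii) follows because $\eta_*\ge c/\varepsilon$.

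*Proof of (iv).* A full tail buffer need not make $U$ large. We therefore interpolate between $f_g$ and a function that ignores the tail.

Let $p\le\alpha$ and $\beta$ be small constants, chosen below in this order, and put $u=\beta\varepsilon N$. The assertion is trivial if $u<1$, so assume $u\ge1$. Define
$$g(v)=\min(1,(v/u)^p),\qquad \vartheta(x)=\min\Big(1,\Big(\frac{1+Z(x)}N\Big)^p\Big),$$
$$f_0=f_g,\qquad f_1=f_g\circ\Pi,\qquad f=(1-\vartheta)f_0+\vartheta f_1 .$$
For small $\beta$ we have $U(\Pi x)\ge u$ whenever $|\Pi x|\ge N$, so $f$ is constant on that set. When $Z(x)\ge N$ we have $f=f_1$, which does not depend on the tail. Hence $f$ is insensitive to losses.

Fix $x$ and $a$, and write
$$V=U(\Pi x),\qquad S=\varepsilon^{-1}\big(c_2g(V)V-Cg(1)\big).$$
Since $U(x)\ge V$, Lemma 3.2 gives
$$|x|+\mathcal D_af_0(x)\ge\eta_*+S. \tag{4.4}$$
Next apply Lemma 3.2 at $\Pi x$, with the action $a'$ obtained from $a$ by deleting its tail components. The drifts $\mathcal D_af_1(x)$ and $\mathcal D_{a'}f_0(\Pi x)$ differ only in that a completion at buffer $\kappa$ adds a customer to the tail in the second. By Theorem 3.1 (iii) and $0\le F'\le1$,
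$$|x|+\mathcal D_af_1(x)\ge\eta_*+S+Z(x)-C(1+|\Pi x|). \tag{4.5}$$
With $P_a$ denoting the transition matrix of the untruncated network,
$$\mathcal D_af=(1-\vartheta)\mathcal D_af_0+\vartheta\,\mathcal D_af_1-\sum_yP_a(x,y)\big(\vartheta(y)-\vartheta(x)\big)\big(f_0(y)-f_1(y)\big).$$
In this sum $|\vartheta(y)-\vartheta(x)|\le Cp\,\vartheta(x)/(1+Z(x))$. By (3.4) we also have $0\le f_0(y)-f_1(y)\le C(1+Z(x))(1+|x|)$. The sum is thus at most $Cp\,\vartheta(x)(1+|x|)$. Choosing $p$ so that $Cp\le\frac12$, we obtain from (4.4) and (4.5)
$$|x|+\mathcal D_af(x)\ge\eta_*+S+\vartheta(x)\big(\tfrac12Z(x)-C(1+|\Pi x|)\big). \tag{4.6}$$

Suppose first that $V\ge u+C\varepsilon$, with $C$ large enough for Theorem 3.1 (ii). Then $f_0$ and $f_1$ take one constant value at $x$ and at all its successors. So $\mathcal D_af=\mathcal D_af_0$, and (4.4) applies.

Otherwise $V\le Cu$, and hence $g(V)\ge c(V/u)^p$. The last term of (4.6) is negative only if $Z(x)\le C(1+|\Pi x|)\le CV/\varepsilon$. In that event
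$$\vartheta(x)\le C\big(V/(\varepsilon N)\big)^p\le C\beta^pg(V),$$
so the term is at least $-C\beta^pg(V)V/\varepsilon$. Choose $\beta$ so that $C\beta^p\le c_2$.

In both cases $|x|+\mathcal D_af\ge\eta_*-C\varepsilon^{-1}u^{-p}$. Now (2.7) proves (iv). □

## 5. Performance of the Computed Policy

A truncation that gives the wrong cost might still give a good policy. We show next that below the critical level the cap does not.

THEOREM 5.1. *Suppose that $\kappa<K$. There are constants $c_0$ and $c$ for which the following holds. Let $N\le c_0\varepsilon^{-3/2}$ and $0<\delta\le1$, and let $h_N$ be any solution of (2.5) for the cap, with idling allowed. Consider any policy for the untruncated network whose action attains the minimum in (2.5) whenever $|\Phi(n)|<\delta N$. Then for every initial state*
$$\liminf_{n\to\infty}\frac1n\sum_{m<n}\mathsf E[|\Phi(m)|]\ge c\,\delta^2N .$$

For fixed $\delta$ and $N=\lfloor c_0\varepsilon^{-3/2}\rfloor$, the cost of such a policy exceeds $\eta_*$ by a factor at least of order $\varepsilon^{-1/2}$.

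The idea is that hoarding is nearly optimal in the capped model once the workload exceeds a multiple of $N^{2/3}$. In the original network the workload is usually above this level, and hoarding never reduces it. To measure the departure from hoarding, define
$$R(x)=h_N(x)-h_N(Ne^K)-\frac1\lambda\sum_{j=|x|}^{N-1}(j-\eta_N),\qquad|x|\le N .$$
If $|x|<N$ and $a$ attains the minimum in (2.5), then direct calculation gives
$$\mathcal D_aR(x)=-\lambda^{-1}\mu_Ka_K\big(|x|-1-\eta_N\big). \tag{5.1}$$
By Theorem 4.1 (i) we can choose $C_1$ so that $b=C_1N^{2/3}$ satisfies $1+\eta_N\le b/2$. We take $L$ and $\varphi$ from Lemma 2.3, with $\omega=\lambda_c^2/10$.

LEMMA 5.2. *There are constants $N_0$ and $\delta_0\le1$ such that, if $c_0$ is small and $N_0\le N\le c_0\varepsilon^{-3/2}$, then*

**i:** $R(x)\le CN(W(x)+\sqrt N)$ *whenever* $|x|\le\delta_0N$;

**ii:** $R(x)\ge-bN/2$ *whenever* $W(x)\ge Lb$.

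PROOF. For (i), apply (2.6) to the hoarding policy, stopped at $Ne^K$. Let $\tau_1$ be the time at which the population reaches $N$. The mean time spent at each level $|x|\le j<N$ is $1/\lambda$, which accounts for the sum in the definition of $R$. After $\tau_1$ the cost is $N$ per step, so
$$R(x)\le CN\,\mathsf E\Big[\sum_{i<K}\Phi^N_i(\tau_1)\Big].$$
Up to time $\tau_1$ the buffers $i<K$ evolve as under the sharing policy. Since $\tau_1\ge N-|x|$, we have $c_1\tau_1\ge Z(x)$ if $\delta_0$ is small. Also $\mathsf E[\tau_1]\le N/\lambda$. Lemma 2.2 and (2.3) now give (i).

For (ii) we first show that
$$R(z)\ge0\qquad\text{whenever }|z|=N. \tag{5.2}$$
Run the capped model from $z$ under a stationary policy that attains the minimum in (2.5), serving each buffer in order of arrival. Every recurrent class has average cost $\eta_N$, which is less than $N$ if $N_0$ is large. Hence departures occur in every recurrent class, and the time $\tau$ of the $N$th departure has finite mean.

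A second copy starts from $Ne^K$ and takes the same actions, except that it omits the services of the original $N$ customers at buffers before $K$. The copies have equal populations at all times, and equal states at time $\tau$. Formula (2.6) holds with equality for the first copy and with inequality for the second. Hence $h_N(Ne^K)\le h_N(z)$, which is (5.2).

Now consider
$$G(x)=R(x)+\tfrac12b\,(N-|x|)+\lambda^{-1}b^3\big(\varphi(L)-\varphi(W(x)/b)\big).$$
For small $c_0$ we have $b\le c_\omega/\varepsilon$, so Lemma 2.3 applies. Let $|x|<N$, and let $a$ attain the minimum in (2.5). By (5.1),
$$\mathcal D_aG\le-\lambda^{-1}\mu_Ka_K\big(|x|-1-\eta_N-\tfrac12\lambda b\big)-\tfrac12\lambda b-\lambda^{-1}b\big(\mathbb 1\{W\le b\}-\omega\big).$$
The first term is at most $\lambda^{-1}(b-|x|)^+\le\lambda^{-1}b\,\mathbb 1\{W\le b\}$. Therefore
$$\mathcal D_aG\le b(\omega/\lambda-\lambda/2)<0 .$$
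It follows that $G$ attains its minimum on $\{|x|=N\}$, where it is nonnegative by (5.2). So $G\ge0$ everywhere, and this proves (ii). □

PROOF OF THEOREM 5.1. The cost is always at least $\lambda$, so we may assume that $N$ is large. Replacing $\delta$ by $\delta\delta_0$, we may also assume $\delta\le\delta_0$. We take $c_0\le1$.

We claim that there is a time $T\le CN$ such that, for every policy of the stated kind,
$$\mathsf E_x\Big[\sum_{n<T+N}|\Phi(n)|\Big]\ge\tfrac14\delta^2N^2\qquad\text{whenever }W(x)\ge4Lb. \tag{5.3}$$
The population falls by at most one in a step. It therefore suffices to show that it reaches $\delta N$ by time $T$ with probability at least $\frac12$. We may assume $|x|<\delta N$.

Let $\tau$ be the first time that $|\Phi|\ge\delta N$ or $W(\Phi)\le W(x)/2$, or let $\tau=T$ if this is earlier. Let $D$ be the number of departures by time $\tau$. Before $\tau$ we have $|\Phi|-1-\eta_N\ge W(x)/4$, and at $\tau$ we have $W(\Phi)\ge Lb$. From (5.1) and Lemma 5.2,
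$$\frac{W(x)}{4\lambda}\,\mathsf E[D]\le R(x)-\mathsf E[R(\Phi(\tau))]\le CN\,W(x).$$
Thus $\mathsf E[D]\le CN$. The number of arrivals by time $\tau$ is at most $N+D$, and its mean is $\lambda\mathsf E[\tau]$. Hence $\mathsf E[\tau]\le C_2N$, where $C_2$ does not depend on $T$. With $T=\lceil4C_2N\rceil$ we get $\mathsf P\{\tau=T\}\le\frac14$.

By (2.3) and Doob's inequality, the probability that the workload halves by time $T$ is at most
$$C(\varepsilon T+\sqrt T)/b\le CN^{-1/6},$$
where we have used $\varepsilon\le N^{-2/3}$. This is less than $\frac14$ for large $N$, and (5.3) follows.

The bound (5.3) also holds conditionally on the past, at any time at which $W\ge4Lb$. For small $c_0$, (2.8) shows that such times have mean lower density at least $\frac12$. Averaging over the starting time, the cost is at least $\delta^2N^2/(8(T+N))\ge c\,\delta^2N$. □

## 6. Non-idling Policies

In the untruncated line, idling can be forbidden without loss [**Mey97**, Corollary 4.1]. Since the hoarding policy idles, one might hope to repair the cap by forbidding idleness in the truncated model as well. This fails in general, because an unstable priority rule can do the hoarding.

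Consider the five-buffer line with
$$s=(1,2,3,3,2),\qquad(\mu_1^{-1},\dots,\mu_5^{-1})\ \text{proportional to}\ (10,1,6,1,6). \tag{6.1}$$
The first station is the only bottleneck, so $\kappa=1$. The tail is the network of Lu and Kumar [**LK91**].

THEOREM 6.1. *Restrict the truncated model to non-idling policies. Then the conclusions of Theorem 4.1 remain valid*

**i:** *for the box, and for the cap with $\kappa=K$, in every line;*

**ii:** *for the cap in the line (6.1), with $N_*=\varepsilon^{-3/2}$.*

PROOF. The restricted MDP is unichain, so (2.5) still has a solution. The restriction cannot decrease $\eta_N$, so the lower bounds on $\eta_N$ persist. The upper bounds use only Lemma 2.1, whose policy is non-idling, and property (R). In the cases listed in (i), property (R) is trivial.

It remains to verify (R) for the line (6.1), where $Y=\{x_1=0\}$. We use the virtual station argument of [**DV00**]. Give priority to buffers 3 and 5, and stop when buffer 1 is empty.

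While $x_3$ and $x_5$ are both positive, buffer 5 is served and receives no input. Hence $x_3x_5=0$ after mean time at most $N/\mu_5$. This equality then persists, because a nonempty buffer 3 blocks the input to buffer 5, a nonempty buffer 5 blocks the input to buffer 3, and only one event occurs in each step. From then on $a_3+a_5\le1$.

Define
$$\widetilde W(x)=(\mu_3^{-1}+\mu_5^{-1})(x_2+x_3)+\mu_5^{-1}(x_4+x_5).$$
As long as $x_1>0$, its drift is
$$\mu_1(\mu_3^{-1}+\mu_5^{-1})-a_3-a_5\ge\tfrac65-1=\tfrac15 .$$
Under the cap $0\le\widetilde W\le CN$. Buffer 1 must therefore empty in mean time at most $CN$. □

## 7. Conclusions

The level at which a network may be truncated is not determined by the size of its queues under the optimal policy. It also depends on how cheaply a controller can reach the boundary and discard bottleneck work there. A box allows such work to be discarded only when much of it is present. A cap allows all of it to be discarded, at a price of order $N^2$, whenever the line has a tail in which customers can be stored. Several questions remain open.

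1. *Is the relative error of the box exponentially small in $\varepsilon N$ when the line has a tail?* Theorem 4.1 gives the critical level, but only a polynomial rate in this case.
2. *Can the policy computed on a box with $\varepsilon N\to\infty$ be extended to an asymptotically optimal policy for the original network?* We have proved accuracy of the cost only.
3. *For which lines does the non-idling restriction reduce the critical level of the cap to $1/\varepsilon$?*
4. *Does $\eta_N/\eta_*$ converge when $\varepsilon\to0$ and $N/N_*$ has a finite positive limit?*
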